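# Offline Policy Learning under Covariate Shift: A Birthday Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from logged data is often deployed on a population other than the one that produced the data. Guarding against shifts of the joint law of contexts and rewards is statistically cheap but conservative. Guarding only against covariate shift seems to require estimating the reward function. We show that the square root of that sample size can suffice.

We study two-armed contextual bandits with $\beta$-Hölder rewards on $[0,1]^d$, where $\beta\le1$ and the Hölder constant is $L$. The noise is additive, sub-Gaussian, and independent of the context and action. The learner chooses from a VC class, and the logging policy is known and covers the best policy. Estimating the rewards takes order $M=L^{d/\beta}$ samples in the worst case. For every superlinear divergence ball of context distributions, we prove that learning a robust policy to a fixed small accuracy takes $\Theta(\sqrt M)$ samples as $L$ grows. Below this threshold, for bounded rewards and a bounded context density, no valid procedure can certify more than the joint-shift value. For KL balls with a bounded optimal dual parameter, the minimax rate is $n^{-1/2}+(M/n^2)^{2\beta/(4\beta+d)}$. Finally, the square root is lost under a positive transfer exponent, Bernoulli rewards, or a worst-case regret objective.

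## 1 Introduction

Treatment rules, pricing rules and recommendation rules are commonly chosen from logged data. They are usually required to lie in a simple class, such as linear rules or shallow trees [1, 25]. The best rule in such a class depends on the population, so a rule tuned to the logged population may serve a new one badly.

Distributionally robust optimization (DRO) addresses this by maximizing the worst-case value over an ambiguity set. When the set perturbs the joint law of contexts and rewards, root-$n$ guarantees are available [20, 7]. They are also available when only the conditional reward law shifts [23]. Fan, Han, Lv, Xu and Zhou [5] argue that joint DRO is needlessly pessimistic when only the contexts shift. Using the transfer exponent $\alpha$ of [10], they obtain the rate $n^{-\beta/(2\beta+\alpha+d)}$, up to logarithms, for unrestricted policies.

Exploiting this structure has a statistical cost. An adversary who shifts covariates can reweight the variation in rewards that is due to the context, but not the variation that is due to noise. The learner must tell the two apart, and the natural way to do so is to estimate the reward function. Work on robustness to covariate shift includes plug-in and doubly robust methods [16, 15], factored ambiguity sets [17, 14], and marginal DRO, whose rates are nonparametric [4]. Under the Hölder assumption, the rewards can take arbitrary values at about $M=L^{d/\beta}$ contexts. A guarantee based on accurate regression therefore needs order $M$ samples.

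This paper asks how much data it takes to do better than joint DRO. We use the independent-noise model of [5], with a known logging policy and a VC policy class.

- **Threshold.** For every superlinear divergence ball, $\Theta(\sqrt M)$ samples are necessary and sufficient at a fixed small accuracy (Theorem 1). The dependence on the accuracy is superpolynomial. For density-ratio balls this is unavoidable when $n=M^\theta$ with $1/2<\theta<1$.
- **Below the threshold.** If $n=o(\sqrt M)$, no valid certificate asymptotically exceeds the joint DRO value. This holds on every instance with bounded rewards, a bounded context density and overlap (Theorem 2).
- **KL balls.** If the optimal dual parameter is bounded, we determine the minimax rate up to constants (Theorem 3). For fixed, sufficiently large $L$ it is $n^{-1/2}+n^{-4\beta/(4\beta+d)}$. In high dimension, the exponent is almost four times that of regression.
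- **Limits.** Nearly $M$ samples can be necessary for Bernoulli rewards, or for the worst-case regret objective of [5]. For a transfer exponent $\alpha>0$, nearly $M^{1+\alpha/d}$ are necessary (Theorem 4).

We know of no earlier guarantee for robust policy learning under covariate shift that uses polynomially fewer than $M$ samples. The reason one exists is that the robust value depends on the reward function only through the distribution of its values. That distribution can be recovered once the noise law is known, and the noise law can be learned from a few pairs of nearby contexts. By the birthday paradox, such pairs appear after $\sqrt M$ samples, whatever the context distribution.

Several ingredients come from earlier work. Identification of a noise law from repeated measurements is due to Kotlarski [9]; see also [13]. Close pairs, the exponent $4\beta/(4\beta+d)$, and lower bounds that trade signal for noise appear in homoscedastic variance estimation [18, 19]. Kong and Valiant [8] estimate explained variance with too few samples to fit the model. We also use moment fitting and moment matching [12, 3, 21, 24], and birthday arguments from distribution-free inference [2, 11].

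## 2 Problem Setup and Assumptions

The context space is $\mathcal X=[0,1]^d$ with the sup-norm, and the actions are $\{0,1\}$. Action $a$ yields $Y(a)=f_a(X)+\varepsilon$. The learner observes $n\ge2$ i.i.d. triples $(X_t,a_t,Y_t)$, where $X_t\sim P$, $a_t\sim\pi_{\rm off}(\cdot\mid X_t)$ and $Y_t=Y_t(a_t)$. The distribution $P$ is arbitrary and unknown.

The learner must output a member $\widehat\pi$ of a class $\Pi$ of maps $\mathcal X\to\{0,1\}$ with VC dimension at most $D$, where $D\ge1$. For measurability we take $\Pi$ countable. Write $f_\pi(x)=f_{\pi(x)}(x)$. Given an ambiguity set $\mathcal U(P)$, define

$$V(\pi)\equiv\inf_{Q\in\mathcal U(P)}\mathbb E_Q[f_\pi],\qquad \mathrm{SubOpt}(\widehat\pi)\equiv\sup_{\pi\in\Pi}V(\pi)-V(\widehat\pi).\tag{1}$$

**Definition 1** (Ambiguity Sets). *A divergence ball is a set $\{Q\ll P:\mathbb E_P\,\varphi(dQ/dP)\le\rho\}$ with $\rho>0$. Here $\varphi:[0,\infty)\to(-\infty,\infty]$ is convex and finite near $1$, with $\varphi(1)=0$ and $\varphi(u)/u\to\infty$.*

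*The transfer ball with exponent $\alpha\ge0$ and constant $C_\alpha\in(0,1)$ consists of all $Q$ such that $P(\mathcal B(x,r))\ge C_\alpha r^\alpha Q(\mathcal B(x,r))$ for all $x\in\mathrm{supp}(Q)$ and $r\in(0,1]$, where $\mathcal B(x,r)$ is the closed ball.*

The KL ball corresponds to $\varphi(u)=u\log u$. By Besicovitch's differentiation theorem, the transfer ball with $\alpha=0$ is $\{Q:dQ/dP\le B\}$ with $B=1/C_0$. We call it the *ratio ball*. It is also a divergence ball.

For a divergence ball and a bounded random variable $Z$, let

$$\mathcal V(Z)\equiv\inf\{\mathbb E[wZ]:w\ge0,\ \mathbb Ew=1,\ \mathbb E\varphi(w)\le\rho\}.$$

By Jensen's inequality, $w$ may be taken to be a function of $Z$. Hence $\mathcal V$ depends only on the law of $Z$, and $V(\pi)=\mathcal V(f_\pi(X))$. The functional is monotone, and $\mathcal V(c+bZ)=c+b\mathcal V(Z)$ for $b\ge0$. For $[0,1]$-valued variables, an optimal coupling gives

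$$|\mathcal V(Z)-\mathcal V(Z')|\le\omega(W_1(Z,Z')),\qquad\omega(u)\equiv\inf_{b\ge1}\Big\{bu+\sup_w\mathbb E(w-b)_+\Big\},\tag{2}$$

where $W_1$ is the Wasserstein distance. The function $\omega$ is concave and nondecreasing. Superlinearity makes the feasible $w$ uniformly integrable, so $\omega(0+)=0$. For the ratio ball, $\omega(u)\le Bu$.

**Connection to Joint DRO and Worst-Case Regret.** Joint DRO places the same ball around the law of $(X,Y(0),Y(1))$. For bounded rewards, its value is

$$J(\pi)\equiv\mathcal V\big(Y(\pi(X))\big)\le V(\pi).$$

The inequality follows by restricting to weights $w(X)$. Another criterion, advocated in [5], is the worst-case regret

$$R(\pi)\equiv\sup_{Q\in\mathcal U(P)}\mathbb E_Q\big[\max_af_a-f_\pi\big].\tag{3}$$

Replacing $V$ by $J$ can change the chosen policy, even though both actions have the same noise.

**Example 1** (Failure of Joint DRO). *Take the ratio ball with $B=2$ and let $s=1/8$. There are two equally likely contexts, with $f_0=1/2$ and $f_1=1/2+3s/4\pm s$. The noise is uniform on $\{\pm s\}$. Among the two constant policies, $V$ prefers action $0$ and $J$ prefers action $1$.*

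*Proof of Example 1.* Here $\mathcal V$ is the mean of the lower half of the distribution. Thus $V(0)=1/2$, $V(1)=J(1)=1/2-s/4$, and $J(0)=1/2-s$. □

We make the following assumptions.

**Assumption 1** (Independent Noise). *The noise $\varepsilon$ is independent of the context and action, and $\mathbb Ee^{s\varepsilon}\le e^{s^2/2}$ for all real $s$. Its law is unknown.*

**Assumption 2** (Policy Coverage). *The logging policy is known. The supremum in (1) is unchanged when restricted to covered policies, meaning those with $\pi_{\rm off}(\pi(x)\mid x)\ge\zeta$ for all $x$.*

**Assumption 3** ($\beta$-Hölder Reward Function). *For some $\beta\in(0,1]$ and $L\ge1$, each $f_a:\mathcal X\to[0,1]$ satisfies $|f_a(x)-f_a(x')|\le L\|x-x'\|^\beta$.*

Assumptions 1 and 3 are the model of [5], with the scales normalized. Assumption 2 holds whenever a best policy is covered. Knowledge of the logging policy is assumed in [20], but not in [5]. The learner knows $\zeta$, $\beta$ and $L$. Throughout,

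$$M\equiv L^{d/\beta}.$$

## 3 Main results

We first give an algorithm that estimates the distribution of $f_\pi(X)$ without estimating $f_\pi$. We then state its guarantees and the lower bounds. All proofs are in the appendices.

> **Algorithm 1** Paired Deconvolution for DRO (PD-DRO)
>
> **Require:** the dataset, a tolerance $\eta\in(0,1]$, and a parameter $\tau$ or $T$
>
> 1. Split $\mathcal X$ into $\lceil(L/\eta)^{1/\beta}\rceil^d$ equal cubes. Sort the observations by cube and action into $N\equiv2\lceil(L/\eta)^{1/\beta}\rceil^d$ bins.
> 2. In each bin, form as many disjoint pairs as possible, without looking at the rewards. Let $\widehat{\mathbb E}$ average over the reward pairs $(Y,Y')$, each taken in both orders.
> 3. Set $\widehat K=0$ if there are no pairs. Otherwise set
> $$\widehat K(s)\leftarrow\int_0^s\Big(\frac{\widehat{\mathbb E}[Ye^{u(Y-Y')}]}{\widehat{\mathbb E}[e^{u(Y-Y')}]}-\widehat{\mathbb E}Y\Big)du.$$
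> 4. For each $\pi\in\Pi$, with $p_t=\pi_{\rm off}(a_t\mid X_t)$, set
> $$\widehat G_\pi(s)\leftarrow\frac1n\sum_{t=1}^n\frac{\mathbf 1\{a_t=\pi(X_t),\,p_t\ge\zeta\}}{p_t}e^{sY_t},\qquad\widehat\Phi_\pi(s)\leftarrow1-\widehat G_\pi(0)+\widehat G_\pi(s)e^{-\widehat K(s)}.$$
> 5. Compute $\widehat V(\pi)$ by (4) or (6).
> 6. **return** a maximizer $\widehat\pi$ of $\widehat V$ over $\Pi$.

If no maximizer exists, an approximate one may be used, with an arbitrarily small additional error that we ignore.

**Removing the Noise via Close Pairs.** Let $I_\pi=\mathbf 1\{\pi_{\rm off}(\pi(X)\mid X)\ge\zeta\}$ and $Z_\pi=I_\pi f_\pi(X)$. This is a pessimistic reward: $\mathcal V(Z_\pi)\le V(\pi)$, with equality for covered policies. The function $\widehat\Phi_\pi$ estimates the moment generating function of $Z_\pi$.

**Lemma 1.** *Suppose Assumptions 1–3 hold, $T\ge1$ and $\eta\le1/T$. There are a universal $r_0\in(0,1]$, a constant $C_T$ depending only on $T$, a random variable $\Xi\ge0$, and a random function $b$ with the following properties.*

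*(i) $\mathbb E\min\{1,\Xi\}\le C_T\big(\sqrt{D/(\zeta n)}+\sqrt N/n\big)$.*

*(ii) On the complex disc $|s|\le1/\eta$, $b$ is analytic and $|b(s)|\le\eta^2(|s|^2+|s|^3)$.*

*(iii) Let $\overline\Phi_\pi(s)\equiv\mathbb E[1-I_\pi]+\mathbb E[I_\pi e^{sf_\pi(X)}]\,e^{-b(s)}$. If $\Xi\le1/4$, then for every $\pi\in\Pi$ the function $\widehat\Phi_\pi$ is analytic on $|s|\le r_0$, and*

$$|\widehat\Phi_\pi(s)-\overline\Phi_\pi(s)|\le C_T|s|\,\Xi\qquad\text{on }[-T,T]\cup\{s\in\mathbb C:|s|\le r_0\}.$$

The pairs need not be representative of $P$. Part (ii) holds on a large disc, which lets the pairing tolerance be polynomial in the accuracy even though deconvolution is ill-posed.

**General Divergence Balls.** Fix $\tau\in(0,1/2]$, and set $\eta=(\tau/6)^{3/2}$ and $k=\lceil16/\tau\rceil$. Let $\mathcal P$ be the set of polynomials $p$ of degree at most $k$ with $|p^{(j)}|\le3^j\tau^{1-j}$ on $[0,1]$ for all $j\ge1$. Define

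$$\widehat V(\pi)\equiv\mathcal V(\widehat\nu_\pi),\qquad\widehat\nu_\pi\in\arg\min_\nu\ \sup_{p\in\mathcal P}\Big|\int p\,d\nu-\big(p(\partial_s)\widehat\Phi_\pi\big)(0)\Big|,\tag{4}$$

where $\nu$ ranges over probability laws on $[0,1]$. Let $\Pi_0$ denote the class of the two constant policies. Lower bounds for $\Pi_0$ use $\pi_{\rm off}\equiv1/2$, so they hold for every $\zeta\le1/2$.

**Theorem 1.** *Fix a divergence ball, and consider instances satisfying Assumptions 1–3.*

*(a) For a universal constant $C$, Algorithm 1 with (4) satisfies*

$$\mathbb E\sup_{\pi\in\Pi}W_1(\widehat\nu_\pi,Z_\pi)\le e_n\equiv C\tau+\tau^{-C/\tau}\Big(\sqrt{\frac D{\zeta n}}+\frac{\sqrt N}n\Big),$$

*and $\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\le2\omega(e_n)$. In particular, for fixed $d$, $\beta$ and accuracy, $n=O(D/\zeta+\sqrt M)$ samples suffice.*

*(b) There are $c,L_0>0$, depending only on the ball, $d$ and $\beta$, with the following property. If $L\ge L_0$ and $n\le c\sqrt M$, every learner for $\Pi_0$ has $\mathbb E\,\mathrm{SubOpt}\ge c$ on some instance.*

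*(c) Take the ratio ball, $\Pi=\Pi_0$, $\zeta=1/2$, and $n=\lfloor M^\theta\rfloor$ with fixed $\theta\in(1/2,1)$. As $L\to\infty$, the minimax expected sub-optimality is $\Theta(\log\log n/\log n)$.*

**Optimality of Joint DRO below the Threshold.** A *valid certificate* at level $\delta\in(0,1)$ is a procedure that outputs $\widehat\pi\in\Pi$ and a number $\widehat v$ such that $\mathbb P(V(\widehat\pi)\ge\widehat v)\ge1-\delta$ on every instance satisfying Assumptions 1–3.

**Theorem 2.** *Fix a divergence ball, a VC class $\Pi$, and an instance satisfying Assumptions 1–3 for some Hölder constant. Suppose that $P$ has a bounded density, and that $Y(a)\in[0,1]$ almost surely and $\pi_{\rm off}(a\mid\cdot)\ge\zeta$ for both actions. Let $(\widehat\pi_n,\widehat v_n)$ be valid at level $\delta$ for Hölder constant $L_n$, where $n=o(\sqrt{M_n})$. Then on this instance, for every $u>0$,*

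$$\liminf_{n\to\infty}\mathbb P\big(\widehat v_n\le J(\widehat\pi_n)+u\big)\ge1-\delta.$$

Suppose instead that $n/\sqrt{M_n}\to\infty$, and let $\tau\to0$ slowly enough that $e_n\to0$. By Theorem 1(a) and Markov's inequality, $\widehat v=\widehat V(\widehat\pi)-\omega(e_n/\delta)$ is valid and converges in probability to $\sup_\Pi V$. So none of the gap between $J$ and $V$ can be certified below the threshold, and all of it can be certified above.

**Polynomial Rates for KL Balls.** For the KL ball, duality [6] gives

$$\mathcal V(Z)=\sup_{t>0}\Psi_Z(t),\qquad\Psi_Z(t)\equiv-\frac{\log\mathbb Ee^{-tZ}+\rho}t.\tag{5}$$

We can therefore skip the moment fit and use

$$\widehat V(\pi)\equiv\sup_{0<t\le T}-\frac{\log\max\{\widehat\Phi_\pi(-t),e^{-t}\}+\rho}t.\tag{6}$$

Call an instance *$T$-regular* if some covered policy $\pi^*$ maximizes $V$ over $\Pi$, and the supremum in (5) for $Z=f_{\pi^*}(X)$ is attained in $(0,T]$. This says that the Lagrange multiplier $1/t$ is bounded away from zero, a condition of the type used in [7].

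**Theorem 3.** *Take the KL ball, and consider $T$-regular instances satisfying Assumptions 1–3, with $T\ge1$. Algorithm 1 with (6) and $\eta=\min\{1,(M/n^2)^{\beta/(4\beta+d)}\}$ satisfies*

$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\le C_{T,d}\,r_n,\qquad r_n\equiv\min\Big\{1,\ \sqrt{\frac D{\zeta n}}+\Big(\frac M{n^2}\Big)^{\frac{2\beta}{4\beta+d}}\Big\}.$$

*Conversely, there are $T_0,L_0,c>0$, depending only on $\rho$, $d$ and $\beta$, with the following property. If $T\ge T_0$, $L\ge L_0$, $\zeta\le1/2$ and $D\le M$, then for some class of VC dimension at most $D$, every learner has $\mathbb E\,\mathrm{SubOpt}\ge c\,r_n$ on some such instance.*

For fixed $L$, the rate is thus $n^{-1/2}$ when $d\le4\beta$, with no regularity of $P$. If the noise law is known, $\widehat K$ can be replaced by $\log\mathbb Ee^{s\varepsilon}$. The same proof then gives $C_T\sqrt{D/(\zeta n)}$ for arbitrary measurable $f_a:\mathcal X\to[0,1]$.

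**When the Square Root Is Lost.** The last result shows that the ambiguity set, the noise model and the objective each matter.

**Theorem 4.** *Let $\Pi=\Pi_0$, $n\le M^\theta$ and $L\to\infty$, with all other parameters fixed. In each case below, the minimax expected loss stays bounded away from zero.*

*(a) The set is a transfer ball with $\alpha>0$, the loss is (1), Assumptions 1–3 hold, and $\theta<1+\alpha/d$. This is so even if $P$ and the noise law are known.*

*(b) The set is the ratio ball, the loss is (1), Assumption 1 is replaced by $Y(a)\sim\mathrm{Bernoulli}(f_a(X))$, and $\theta<1$.*

*(c) The set is the ratio ball, the loss is $R(\widehat\pi)-\min_{\Pi_0}R$ with $R$ as in (3), Assumptions 1–3 hold, and $\theta<1$.*

The sample size $M^{1+\alpha/d}$ in (a) is the one at which the bias–variance bound $Lh^\beta+(nh^{\alpha+d})^{-1/2}$ behind the rate in [5] first becomes small. Thus, for $\alpha>0$, even choosing between two policies allows no polynomial saving over that bound.

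We note that Algorithm 1 does not adapt to $\beta$, $L$ or $\zeta$. We also do not address unknown logging policies or the computational cost of maximizing over $\Pi$.

## References

[1] S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 89(1), 2021.

[2] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14(2), 2020.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2), 2011.

[4] J. Duchi, T. Hashimoto, and H. Namkoong. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 71(2), 2023.

[5] Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou. Offline contextual bandits with covariate shift. *NeurIPS ML×OR Workshop*, 2025.

[6] Z. Hu and L. J. Hong. Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.

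[7] N. Kallus, X. Mao, K. Wang, and Z. Zhou. Doubly robust distributionally robust off-policy evaluation and learning. *ICML*, 2022.

[8] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[9] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1), 1967.

[10] S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *The Annals of Statistics*, 49(6), 2021.

[11] Y. Lee and R. F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*, 2021.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[13] T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 65(2), 1998.

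[14] K. Luong, T. Nguyen, H. Ta, T. Q. Dam, and H. T. Tran. Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654, 2026.

[15] D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.

[16] W. Mo, Z. Qi, and Y. Liu. Learning optimal distributionally robust individualized treatment rules. *Journal of the American Statistical Association*, 116(534), 2021.

[17] T. Mu, Y. Chandak, T. Hashimoto, and E. Brunskill. Factored DRO: Factored distributionally robust policies for contextual bandits. *NeurIPS*, 2022.

[18] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS, 2008.

[19] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48(6), 2020.

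[20] N. Si, F. Zhang, Z. Zhou, and J. Blanchet. Distributionally robust batch contextual bandits. *Management Science*, 69(10), 2023.

[21] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[22] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] J. Wang, Z. Ren, R. Zhan, and Z. Zhou. Distributionally robust policy learning under concept drifts. arXiv:2412.14297, 2024.

[24] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48(4), 2020.

[25] Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 71(1), 2023.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

**Number of pairs.** Let $m$ be the number of pairs, and let $H$ be $n$ minus the number of occupied bins. Then $m\ge H/2$. If the bins have probabilities $q_i$, then $\mathbb EH=\sum_i\big(nq_i-1+(1-q_i)^n\big)$. By convexity this is smallest for uniform $q_i$, so

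$$\mathbb EH\ge\sum_{j=0}^{n-1}\big(1-(1-1/N)^j\big)\ge c\min\{n,n^2/N\}.$$

Deleting an observation lowers $H$ by one if it shares its bin, and by zero otherwise. At most $2H$ observations share a bin. The Efron–Stein inequality therefore gives $\mathrm{Var}\,H\le2\mathbb EH$, and so $\mathbb P(H<\mathbb EH/2)\le8/\mathbb EH$. Hence

$$\mathbb E\min\{1,m^{-1/2}\}\le C\big(n^{-1/2}+\sqrt N/n\big).\tag{7}$$

If $m=0$, set $b=0$ and $\Xi=1$. From now on suppose $m\ge1$.

**Bias.** Condition on all contexts and actions. Let $(F,F')$ be the mean rewards of a uniformly chosen ordered pair. This pair is exchangeable, and $\Delta=F-F'$ satisfies $|\Delta|\le\eta$. Let $\overline{\mathbb E}$ denote expectation for $(Y,Y')=(F+\varepsilon,F'+\varepsilon')$ with fresh independent noises. Then $\overline{\mathbb E}g$ is the conditional mean of $\widehat{\mathbb E}g$.

Define $\overline K$ as $\widehat K$, with $\overline{\mathbb E}$ in place of $\widehat{\mathbb E}$. Let $K(s)=\log\mathbb Ee^{s\varepsilon}$ and $S=(F+F')/2$. Independence gives $\overline K=K+b$, where $b(0)=0$ and

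$$b'(s)=\frac{\overline{\mathbb E}[Fe^{s\Delta}]}{\overline{\mathbb E}e^{s\Delta}}-\overline{\mathbb E}F=\frac{\overline{\mathbb E}[(S-\overline{\mathbb E}S)(\cosh s\Delta-1)]+\frac12\overline{\mathbb E}[\Delta\sinh s\Delta]}{\overline{\mathbb E}\cosh s\Delta}.$$

The second equality uses exchangeability. For complex $|z|\le1$, we have $|\cosh z-1|\le0.55|z|^2$ and $|\sinh z|\le1.2|z|$. So on $|s|\le1/\eta$ the denominator has modulus at least $0.45$, and $|b'(s)|\le2\eta^2(|s|+|s|^2)$. Integrating proves (ii).

**Fluctuations.** Put $U=Y-Y'$ and $\delta_\pi=\widehat G_\pi-G_\pi$, where

$$G_\pi(s)=\mathbb E\widehat G_\pi(s)=\mathbb E[I_\pi e^{sf_\pi(X)}]\,\mathbb Ee^{s\varepsilon}.$$

Define

$$\Xi=\sum_{i\ge0}\frac{T^i}{i!}\Big(|(\widehat{\mathbb E}-\overline{\mathbb E})U^i|+|(\widehat{\mathbb E}-\overline{\mathbb E})YU^i|+\sup_\pi|\delta_\pi^{(i)}(0)|\Big).$$

We use $T^i|y|^i/i!\le2^{-i}e^{2T|y|}$ and the sub-Gaussian tails. The $m$ pairs are conditionally independent, so the first two terms contribute at most $C_T/\sqrt m$ in conditional mean.

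For the third term we use the following VC inequality [22, Theorems 2.6.7 and 2.14.1]. For a class of sets $A$ of VC dimension at most $D$ and a square-integrable $g$, the expected supremum deviation of the empirical means of $g\mathbf 1_A$ is at most $C\sqrt{D\,\mathbb Eg^2/n}$. We apply it to the sets $\{(x,a):a=\pi(x)\}$, which have VC dimension at most $D$, and to $g=\mathbf 1\{p_t\ge\zeta\}Y_t^i/p_t$. Since $\mathbb E[\mathbf 1\{p_t\ge\zeta\}p_t^{-2}]\le2/\zeta$, the third term contributes at most $C_T\sqrt{D/(\zeta n)}$. Together with (7), this proves (i).

**Conclusion.** Choose a universal $r_0\le1$ such that $|\mathbb Ee^{s\varepsilon}-1|\le1/2$ and $|\overline{\mathbb E}e^{sU}-1|\le1/2$ for $|s|\le r_0$. Suppose $\Xi\le1/4$. On this disc, the denominators in $\widehat K'$ and $\overline K'$ have modulus at least $1/4$. On $[-T,T]$ they are averages of $\cosh(sU)$, hence at least $1$. On both sets, therefore,

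$$|\widehat K(s)-\overline K(s)|\le C_T|s|\Xi,\qquad|\overline K(s)|\le C_T|s|,\qquad|G_\pi(s)|\le C_T.$$

Also $|\delta_\pi(0)|\le\Xi$ and $|\delta_\pi(s)-\delta_\pi(0)|\le|s|\Xi$. Since $\overline\Phi_\pi=1-G_\pi(0)+G_\pi e^{-\overline K}$,

$$\widehat\Phi_\pi-\overline\Phi_\pi=\big(\delta_\pi-\delta_\pi(0)\big)e^{-\widehat K}+\delta_\pi(0)\big(e^{-\widehat K}-1\big)+G_\pi\big(e^{-\widehat K}-e^{-\overline K}\big).$$

Each term has modulus at most $C_T|s|\Xi$, which proves (iii). □

### A.2 Proof of Theorem 1(a)

**Approximation.** We claim that every $1$-Lipschitz $g$ on $[0,1]$ is uniformly within $C\tau$ of some $p\in\mathcal P$. Extend $g$ to a bounded $1$-Lipschitz function on $\mathbb R$. Convolve it with the probability density proportional to $\big(\sin(x/(4\tau))/x\big)^4$. The result $g_\tau$ is within $C\tau$ of $g$, is $1$-Lipschitz, and is entire of exponential type at most $1/\tau$. Bernstein's inequality gives $|g_\tau^{(j)}|\le\tau^{1-j}$ on $\mathbb R$ for $j\ge1$.

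Let $p$ be the Taylor polynomial of $g_\tau$ at $0$ of degree $k$. For $0\le j\le k$ and $i=k+1-j$,

$$|p^{(j)}-g_\tau^{(j)}|\le\tau^{1-j}\cdot\frac{\tau^{-i}}{i!}\quad\text{on }[0,1].$$

If $i\ge8/\tau$, the last factor is at most $(e/8)^i\le1$. Otherwise $j>8/\tau$, and the factor is at most $e^{1/\tau}\le2^j$. Hence $p\in\mathcal P$ and $|p-g_\tau|\le\tau$, which proves the claim.

**Bias.** Apply Lemma 1 with $T=1$. On the disc of radius $6/\tau=\eta^{-2/3}$ we have $|b|\le2$. By Cauchy's estimates, $e^{-b(s)}=1+\sum_{j\ge1}\psi_js^j$ with $|\psi_j|\le e^2(\tau/6)^j$. The value of $p(\partial_s)(s^je^{sz})$ at $s=0$ is $p^{(j)}(z)$. So for $p\in\mathcal P$,

$$\big|(p(\partial_s)\overline\Phi_\pi)(0)-\mathbb Ep(Z_\pi)\big|\le\sum_{j\ge1}|\psi_j|\,3^j\tau^{1-j}\le e^2\tau.$$

**Estimation error.** If $\Xi\le1/4$, Cauchy's estimates on $|s|\le r_0$ give

$$\big|\big(p(\partial_s)(\widehat\Phi_\pi-\overline\Phi_\pi)\big)(0)\big|\le C\Xi\sum_{j=1}^k|p^{(j)}(0)|\,r_0^{-j}\le\tau^{-C/\tau}\Xi.$$

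The law of $Z_\pi$ is a candidate in (4). By the triangle inequality, the approximation claim and Kantorovich duality,

$$\sup_\pi W_1(\widehat\nu_\pi,Z_\pi)\le C\tau+\tau^{-C/\tau}\min\{1,\Xi\}.$$

This also holds when $\Xi>1/4$, because $W_1\le1$. Lemma 1(i) now gives the first assertion.

By Assumption 2 and (2),

$$\mathrm{SubOpt}(\widehat\pi)\le\sup_\pi\mathcal V(Z_\pi)-\mathcal V(Z_{\widehat\pi})\le2\omega\Big(\sup_\pi W_1(\widehat\nu_\pi,Z_\pi)\Big).$$

Concavity of $\omega$ gives the second assertion. The sample size bound follows from $N\le2^{d+1}M\eta^{-d/\beta}$. □

### A.3 Proof of the upper bound in Theorem 3

If $\eta\ge1/T$, then $r_n\ge T^{-2}$ and the claim is trivial. Otherwise, Lemma 1 shows that on $\{\Xi\le1/4\}$,

$$|\widehat\Phi_\pi(-t)-\mathbb Ee^{-tZ_\pi}|\le C_T\,t\,(\Xi+\eta^2)\qquad\text{for all }\pi\text{ and }0<t\le T.$$

Since $\mathbb Ee^{-tZ_\pi}\ge e^{-t}$, the truncation in (6) does not increase this error. The logarithm is $e^T$-Lipschitz on $[e^{-T},\infty)$. Hence $\widehat V(\pi)$ is uniformly within $C_T(\Xi+\eta^2)$ of $\sup_{t\le T}\Psi_{Z_\pi}(t)$. The latter is at most $V(\pi)$, with equality at $\pi^*$. Thus

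$$\mathrm{SubOpt}(\widehat\pi)\le C_T\big(\min\{1,\Xi\}+\eta^2\big),$$

which is also true when $\Xi>1/4$. Our choice of $\eta$ gives $\sqrt N/n\le2^{(d+1)/2}\eta^2$, and Lemma 1(i) completes the proof. □

## B Proofs of the Lower Bounds

We specify rewards only on a set that carries the context distribution. A $[0,1]$-valued Hölder function on a subset extends to $\mathcal X$ with the same constant, by McShane's extension and truncation. In particular, any values in $[0,1]$ are allowed on an $L^{-1/\beta}$-separated set.

### B.1 Exchanging signal and noise

Let $(A_0,A_1)$ take finitely many values in $[0,1/8]^2$. Let $\sigma$ be an independent uniform sign, and let $s\in(0,1/8]$. Put

$$\Gamma=\big[\mathcal V(A_1+s\sigma)-\mathcal V(A_0+s\sigma)\big]-\big[\mathcal V(A_1)-\mathcal V(A_0)\big],\qquad h=(2s/L)^{1/\beta}.$$

Note that $|\Gamma|\le2s$. Constants below may depend on $d$, $\beta$ and the law of $(A_0,A_1)$.

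Assign to each value of $(A_0,A_1)$ a slab of $\mathcal X$, with constant gaps between slabs. Spread the probability of that value uniformly over at least $ch^{-d}$ points of its slab, at mutual distance at least $h$. This defines $P$, with masses $p_x\le Ch^d$, and makes each $A_a$ a function of $x$. Set

$$g_1=\tfrac12+A_1,\qquad g_0=\tfrac12+A_0+\mathcal V(A_1)-\mathcal V(A_0)+\Gamma/2.$$

We compare two hypotheses.

- *Null:* $f_a=g_a$, and the noise is $N(0,1/2)$ plus an independent $s\sigma$.
- *Alternative:* $f_a(x)=g_a(x)+s\sigma_x$ for i.i.d. uniform signs $\sigma_x$, and the noise is $N(0,1/2)$.

For large $L$, all these instances satisfy Assumptions 1–3. Under the null, $V(1)-V(0)=-\Gamma/2$. If $f_a(X)$ had the law of $g_a(X)+s\sigma$, this difference would be $+\Gamma/2$. Under the alternative, $f_a(X)$ is within $W_1$-distance $\iota$ of that law, where

$$\iota=s\sum_{\text{slabs}}\Big|\sum_{x\in\text{slab}}p_x\sigma_x\Big|,\qquad\mathbb E\iota\le Csh^{d/2}.\tag{8}$$

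The likelihood ratio of one observation is $1+\sigma_X\tanh(2su)$, where $u=Y-g_a(X)$. Under the null, $\tanh(2su)$ has mean zero and second moment $v\le4s^2$. With an independent copy $\sigma'$ of the signs, the $\chi^2$-divergence of the mixture of alternatives from the null satisfies

$$1+\chi^2=\mathbb E\Big(1+v\sum_xp_x\sigma_x\sigma'_x\Big)^n\le\exp\Big(\frac{n^2v^2}2\sum_xp_x^2\Big)\le\exp(Cn^2s^4h^d).\tag{9}$$

Suppose that $\chi^2\le1/4$, and that with probability at least $3/4$ the alternative has $V(1)-V(0)$ within $|\Gamma|/4$ of $\Gamma/2$. The total variation distance is then at most $1/4$. So under one of the two hypotheses, the learner loses at least $|\Gamma|/4$ with probability at least $1/4$. Hence on some instance,

$$\mathbb E\,\mathrm{SubOpt}\ge|\Gamma|/16.\tag{10}$$

*Proof of Theorem 1(b).* Let $v_j=\mathcal V(\sigma_1+\dots+\sigma_j)$ for i.i.d. signs. The weight $1-c\sigma_1$ is feasible for small $c>0$, so $v_1<0$. By (2) and the law of large numbers, $v_j/j\to0$. Hence $v_{j+1}\ne v_j+v_1$ for some $j\ge1$.

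Take $s=1/(16j)$, $A_0=0$ and $A_1=s\sum_{i\le j}(\sigma_i+1)$. Then $\Gamma=s(v_{j+1}-v_j-v_1)$ is a nonzero constant, and $h^d\asymp1/M$. By (2), (8) and (9), the conditions for (10) hold when $L\ge L_0$ and $n\le c\sqrt M$. □

*Proof of the lower bound in Theorem 3.* Let $p=e^{-\rho}/2$. Suppose $Z\in[0,1]$, and that on an event of probability $p$ it lies at least $1/32$ below all its values off that event. Let $\mathrm{KL}_t$ be the divergence from the original law of its tilt proportional to $e^{-tZ}$. Then $\mathrm{KL}_t$ increases strictly from zero, and $\Psi_Z'(t)=(\rho-\mathrm{KL}_t)/t^2$.

The tilt gives the event probability at least $1-e^{-t/32}/p$. Since $\log(1/p)>\rho$, data processing shows that $\mathrm{KL}_t>\rho$ for all $t\ge T_0(\rho)$. So $\Psi_Z$ has a unique maximizer $t^*(Z)\le T_0$, and the tilt at $t^*(Z)$ is a worst-case distribution. All reward laws below have this form.

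*First term.* Put mass $p$ on a point where both rewards are $1/4$. Spread the remaining mass uniformly over $D$ points in a distant slab. Since $D\le M$, these can be $cL^{-1/\beta}$-separated. On them set $f_0=1/2$ and $f_1=1/2\pm\gamma$ with independent signs, where $\gamma=c'\min\{1,\sqrt{D/(\zeta n)}\}$. Take $N(0,1)$ noise and $\pi_{\rm off}(1\mid x)=\zeta$. Let $\Pi$ consist of all policies that play $0$ off these $D$ points.

The best policy $\pi^*$ is pointwise optimal. Its worst-case distribution $Q^*$ has density at least $e^{-T_0}$ with respect to $P$, so

$$\mathrm{SubOpt}(\widehat\pi)\ge\mathbb E_{Q^*}[f_{\pi^*}-f_{\widehat\pi}]\ge e^{-T_0}\,\mathbb E_P[f_{\pi^*}-f_{\widehat\pi}].$$

Flipping one sign changes the law of the data by at most $2n\zeta\gamma^2/D\le1/2$ in KL divergence. By Pinsker's inequality, the learner errs at each point with average probability at least $1/4$. This gives the lower bound $c\gamma$.

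*Second term.* In the construction above, let $A_1$ be $0$ with probability $p$ and $1/16$ otherwise. Let $A_0=2A_1$ and $s\le1/64$. We have $\Psi_{A+s\sigma}(t)=\Psi_A(t)-t^{-1}\log\cosh(ts)$, and $t^*(A+s\sigma)\to t^*(A)$ as $s\to0$. Evaluating at these two maximizers gives

$$\mathcal V(A+s\sigma)=\mathcal V(A)-t^*(A)s^2/2+o(s^2).$$

Since $t^*(A_1)=2t^*(A_0)$, it follows that $|\Gamma|\ge cs^2$ for $s\le s_0(\rho)$.

Choose $s=\min\{s_0,\,c_1(M/n^2)^{\beta/(4\beta+d)}\}$ with $c_1$ small. Then (9) gives $\chi^2\le1/4$. If $s^2<n^{-1/2}$, the first term already supplies the lower bound $cs^2$. So assume $s^2\ge n^{-1/2}$.

On the laws considered here, (5) shows that $\mathcal V$ is $e^{T_0}$-Lipschitz in $W_1$. By (8), the remaining condition for (10) holds once $h^d/s^2$ is a small enough constant. If $s=s_0$, this follows from $L\ge L_0$. Otherwise $h^d/s^2=Cc_1^{4+d/\beta}/(n^2s^6)\le Cc_1^{4+d/\beta}$. Thus (10) gives the lower bound $cs^2$. The larger of the two bounds is at least $cr_n$. □

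### B.2 Proof of Theorem 2

We construct a random noiseless instance that mimics the given one. Split $\mathcal X$ into cubes of side $h=1/\lfloor L_n^{1/\beta}\rfloor$, indexed by points $c\in\mathbb Z^d$. Each has mass $P(c)\le\bar p$, where $\bar p=O(1/M_n)$.

Give every lattice point an independent fair bit. Call $c$ *active*, written $A_c=1$, if its bit is $1$ and the bits of its $3^d-1$ neighbors are $0$. This has probability $q=2^{-3^d}$. Let $S=\sum_cP(c)A_c$, and let $\widetilde P$ be $P$ conditioned on the active cubes. If $S=0$, keep the original instance.

Independently draw a copy $\varepsilon_c$ of the noise for each cube. On an active cube, let $\widetilde f_a$ be $f_a+\varepsilon_c$ truncated to $[0,1]$. Almost surely, the truncation has no effect $P$-almost everywhere. Distinct active cubes are at distance at least $h\ge L_n^{-1/\beta}$. So for large $n$, the noiseless instance $(\widetilde P,\widetilde f)$ satisfies Assumptions 1–3 with constant $L_n$.

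**The data are indistinguishable.** Under $P^n$, the cubes of the $n$ contexts have pairwise lattice distance at least $3$ with probability at least $1-5^dn^2\bar p$. Fix such a tuple. The event $E$ that all its cubes are active has probability $q^n$, and $\mathbb E[S\mid E]\le q+5^dn\bar p$. By Jensen's inequality, the density of the mixture of $\widetilde P^n$ with respect to $P^n$ at this tuple is at least

$$q^n\,\mathbb E[S^{-n}\mid E]\ge(1+5^dn\bar p/q)^{-n}\ge1-5^dn^2\bar p/q.$$

Given the tuple, the relevant $\varepsilon_c$ are i.i.d., so the actions and rewards have their original conditional law. The total variation distance between the original law of the data and the mixture is therefore $O(n^2/M_n)=o(1)$.

**The robust value becomes $J$.** Fix $\pi$ and $y$. The sum

$$\sum_cA_c\,P\{x\in c:f_\pi(x)+\varepsilon_c\le y\}$$

has mean $q\,\mathbb P(Y(\pi(X))\le y)$ and variance at most $5^d\bar p$. Likewise $S\to q$ in probability. Integrating over $y\in[0,1]$, the law of $\widetilde f_\pi$ under $\widetilde P$ converges in $W_1$, in probability, to that of $Y(\pi(X))$.

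This convergence is uniform over $\Pi$. Indeed, a VC class has finite $L^1(P)$-nets at every scale, and $\widetilde P\le2P/q$ when $S\ge q/2$. By (2), the robust value $\widetilde V$ of the new instance satisfies $\sup_\pi|\widetilde V(\pi)-J(\pi)|\to0$ in probability.

Validity on each new instance now gives $\widehat v_n\le J(\widehat\pi_n)+u$ with probability at least $1-\delta-o(1)$ under the mixture. The total variation bound transfers this to the original instance. □

### B.3 Moment matching

Consider at most $CM$ disjoint sets, each of $P$-mass at most $w$, where $nw\le M^{-c}$ for a fixed $c>0$. The probability that some set is sampled more than $\ell$ times is at most $CM(nw)^{\ell+1}$. Fix a constant $\ell$ for which this tends to zero.

**Lemma 2.** *Suppose these sets are single points. Let the values of $f_1$ on them be i.i.d. from $\nu_0$ or from $\nu_1$, two laws on $[0,1]$ with the same first $k$ moments. Let the other rewards on the support of $P$ be fixed. The total variation distance between the two mixture laws of the data tends to zero in either of these cases:*

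- *the rewards are Bernoulli and $k\ge\ell$;*
- *the noise is $N(0,1)$ and $k\ge4\log M/\log\log M$.*

*Proof.* Condition on the contexts and actions, and suppose that each point has $j\le\ell$ observations of action $1$. In the Bernoulli case, the likelihood at a point is a polynomial of degree $j$ in its value $F$, so the two mixtures agree.

In the Gaussian case, the sufficient statistic is $N(\sqrt jF,1)$. Its likelihood ratio with respect to $N(0,1)$ is $\sum_i(\sqrt jF)^i\mathrm{He}_i/i!$. The Hermite polynomials $\mathrm{He}_i$ are orthogonal with squared norms $i!$. So the two mixtures at one point are within total variation distance $(\sum_{i>k}\ell^i/i!)^{1/2}\le M^{-2+o(1)}$. Summing over the points proves the lemma. □

*Proof of Theorems 1(c) and 4(b).* For every even $k\ge2$, there are symmetric laws on $[-1,1]$ with the same first $k$ moments whose mean absolute values differ by at least $c/k$. This is [3, Lemma 1], following [12], combined with Bernstein's lower bound for the polynomial approximation of $|x|$.

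Map each law to $[0,1]$ by $x\mapsto(1+x)/2$ and give it weight $\lambda=\min\{1/B,1-1/B\}$. Add an atom of mass $1/B-\lambda/2$ at $0$, and put the remaining mass at $1$. For the ratio ball, $\mathcal V$ is the mean of the lowest $1/B$ fraction, which here equals $B\lambda(1-\mathbb E|x|)/4$. The resulting laws $\nu_0,\nu_1$ therefore match $k$ moments and have values that differ by at least $c'/k$.

Let $P$ be uniform on order $M$ points that are $L^{-1/\beta}$-separated. Draw $f_1$ as in Lemma 2, and let $f_0$ be the constant midway between $\mathcal V(\nu_0)$ and $\mathcal V(\nu_1)$. By (2), under hypothesis $i$ we have $V(1)=\mathcal V(\nu_i)+O_{\mathbb P}(M^{-1/2})$.

Take $k$ constant in the Bernoulli case, and $k\asymp\log M/\log\log M$ in the Gaussian case. By Lemma 2, every learner chooses the wrong action with average probability $1/2-o(1)$, at a cost of order $1/k$. This proves Theorem 4(b) and the lower bound in Theorem 1(c).

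For the upper bound in Theorem 1(c), use part (a) with $\tau=C_\theta\log\log n/\log n$. Then $\sqrt N/n=n^{1/(2\theta)-1+o(1)}$. For large $C_\theta$, the second term of $e_n$ is polynomially small. □

*Proof of Theorem 4(a).* Let $h=L^{-1/\beta}$, $q=h^\gamma$ for a small fixed $\gamma>0$, and $r_*=(q/8)^{1/\alpha}$. In a cube of side $r_*/2$, place a grid of $N'\asymp(r_*/h)^d$ *light* points with spacing $2h$. Next to each light point $x$, place a *heavy* point $x+he_1$. Light points have mass $w=2(2h)^\alpha/(qN')$, and heavy points have mass $1/N'-w$.

For small $\gamma$ and large $L$, we have $h\le r_*/2$, $w\le1/(2N')$ and $qN'\to\infty$. Moreover,

$$nw\le Ch^{d+\alpha-\theta d}q^{-1-d/\alpha}\le M^{-c}.$$

We claim that the uniform law $Q$ on any set of at least $qN'/2$ light points lies in the transfer ball. Let $\mathcal B$ be a ball of radius $r\le1$ centered at a light point.

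- If $r<2h$, then $P(\mathcal B)\ge w\ge r^\alpha Q(\mathcal B)$.
- If $2h\le r\le r_*$, then $\mathcal B$ contains at least half as many heavy points as light points. So $P(\mathcal B)\ge qQ(\mathcal B)/8\ge r^\alpha Q(\mathcal B)$.
- If $r>r_*$, then $P(\mathcal B)=1$.

This proves the claim.

Let $k=\lfloor\log(1/q)/\log(4e)\rfloor\asymp\log M$, and let $y_i=1/2+i/(2k)$ for $0\le i\le k$. Lagrange interpolation gives $p(0)=\sum_i\lambda_ip(y_i)$ for all polynomials of degree at most $k$, with

$$\sum_i|\lambda_i|\le\sum_i\frac{(2k)^k}{i!(k-i)!}\le(4e)^k\le1/q.$$

Normalize $\sum_i\lambda_i^+\delta_{y_i}$ and $\delta_0+\sum_i\lambda_i^-\delta_{y_i}$ to obtain $\nu_0$ and $\nu_1$. These laws match $k$ moments, $\nu_0$ is supported on $[1/2,1]$, and $\nu_1(\{0\})\ge q$.

Set $f_0=1/4$. Set $f_1=1/2$ at heavy points, and draw $f_1$ at light points as in Lemma 2, with Gaussian noise. Every $Q$ in the transfer ball is supported on $\mathrm{supp}(P)$, so $V(1)\ge1/2$ under $\nu_0$. Under $\nu_1$, the claim gives $V(1)=0$ with probability tending to one. By Lemma 2, the minimax loss is at least $1/8-o(1)$. □

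*Proof of Theorem 4(c).* Let $y=\min\{1/B,1-1/B\}/4$. By invertibility of the Vandermonde matrix, there is a signed measure $\mu$ on $\ell$ points of $(0,y]$ such that $|\mu|$ is a probability measure and

$$\int u\,d\mu>0,\qquad\int u^j\,d\mu=0\quad\text{for }2\le j\le\ell.$$

We use $L^{-1/\beta}$-separated points and no noise. One point has mass $y$ and rewards $(f_0,f_1)=(0,1)$. The remaining mass is split equally among order $M$ blocks of two points each.

Independently in each block, draw $u\sim|\mu|$. The first point receives the fraction $u$ of the block's mass, and $f_0$ there is a fair bit. Under hypothesis $\pm$, set $f_1=1-f_0$ at this point if $\mu(\{u\})$ has sign $\pm$, and $f_1=f_0$ otherwise. The second point has rewards $(g,0)$, with $g\in(0,1)$ chosen below.

Consider $j\le\ell$ observations in a block, of which a specified $i$ fall on the first point. If $i\le1$, the law of their rewards does not depend on the relation between $f_0$ and $f_1$. If $i\ge2$, the difference between the two hypotheses is proportional to $\int u^i(1-u)^{j-i}d\mu=0$. So the total variation distance between the two laws of the data tends to zero.

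For each action, the total mass of first points at which it has regret $1$ converges in probability to

$$x_\pm=\frac{1-y}2\int u\,d\mu^\pm\le\frac y2,\qquad\text{where }x_+\ne x_-.$$

The second points have total mass at least $(1-y)^2\ge1/B$. Since $R$ is the mean of the highest $1/B$ fraction of regrets,

$$R(0)\to B(x_\pm+y),\qquad R(1)\to Bx_\pm+g(1-Bx_\pm).$$

Let $\bar x=(x_++x_-)/2$, and choose $g=By/(1-B\bar x)\in(0,1)$. Then $R(1)-R(0)\to gB(\bar x-x_\pm)$, a nonzero constant whose sign depends on the hypothesis. Every learner therefore has a constant expected loss under one of the two hypotheses. □
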